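# A Branch-Free Formula for Approximate Parametric Centers, with a Cramer's Rule for Strict Linear Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the system $A(z)x\le b(z)$ depend on a vector $z$ of real parameters, which may enter the matrix as well as the right-hand side. We seek one formula that returns a nearly central point for every $z$ at which the analytic center exists. A formula here is a straight-line program in $+,-,\times$ and $\max\{\cdot,0\}$, followed by one division per coordinate. Constants are rational, and every operation on real numbers has unit cost.

The main result is general. If a real-number algorithm decides an open set in $T$ steps, then that set is the positivity set of such a program, of length polynomial in $T$. An algorithm that selects a point from a convex set can likewise be made branch-free and continuous at polynomial cost, provided the admissible input-output pairs form an open set that is also decidable in $T$ steps.

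This yields a Cramer's rule for $Ax<b$ whose length is polynomially related to the nonuniform complexity of solving the system with branching. It also yields a formula for approximate centers whose length is polynomial in the cost of linear programming over the given family. That length does not depend on the distance to infeasibility. It is polynomial for a fixed integer matrix with arbitrary right-hand side, and for systems with two variables per inequality in which all coefficients vary. The operation $\max$ cannot be dropped when the matrix varies. Under the Shub–Smale $\tau$-conjecture, formulas of polynomial length need it even when the matrix is fixed.

**Key Words:** analytic center, parametric programming, straight-line program, Newton step, finiteness theorem.

## 1. Introduction

Let $A$ be an $m\times n$ matrix and let $b\in\mathbb R^m$. If $\{x\mid Ax\le b\}$ is bounded and $Ax<b$ has a solution, then $\sum_i\ln(b_i-A_ix)$ has a unique maximizer $\hat x$, the analytic center. Freund and Tan [9] move the right-hand side along a line $b+dt$ and construct a continuous piecewise-linear function $\bar x(t)$ that stays near the center. In [15] the matrix may also depend on $t$. The function of [9] solves a whole family of systems explicitly. It has only one parameter, however, and the bound on its number of pieces grows without limit as $t$ nears an end of the feasible interval.

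This paper takes the problem to its limit. We allow any number of parameters, up to all entries of $A$ and $b$, and ask for one short continuous formula that is valid wherever the center exists.

For linear equations, Cramer's rule is such a formula. Gaussian elimination branches when it chooses pivots, but its answer is a quotient of determinants, and determinants have short straight-line programs (Berkowitz [2]). For inequalities there are exponentially many bases, the relevant one changes with the data, and optimal solutions can jump when $A$ varies.

We show that branching can nevertheless be removed at polynomial cost. From any real-number algorithm for $Ax<b$ we construct continuous functions $D,Y_1,\dots,Y_n$ of the data, using only $+,-,\times$ and $\max\{\cdot,0\}$, such that

$$Ax<b\ \text{ is solvable}\iff D>0,\qquad\text{and in that case }x=Y/D\text{ is a solution.}$$

From an algorithm for linear programming we obtain a formula of the same kind for a nearly central point. The functions can be given any fixed number of continuous derivatives. Both results follow from two theorems about arbitrary real-number algorithms, whose only structural hypotheses are openness and convexity.

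The obvious approach is to replace each sign test by a steep ramp. No fixed steepness works, because the polytope may be arbitrarily thin. The necessary steepness depends on the distance to infeasibility, and that distance must itself be found without branching. Our algorithm treats the width of the ramp as a scalar parameter and strictly decreases it. We prove that polynomially many decreases suffice for every real input.

Without a bound on length, such representations follow from the finiteness theorem of real algebraic geometry: an open semialgebraic set is a finite union of sets defined by strict polynomial inequalities [4, Theorem 2.7.2]. Theorem 2.1 is a version of that theorem which preserves computational complexity. Continuous formulas for solving inequalities are also of interest in control; see Sontag [14].

The closest results with polynomial bounds concern piecewise-linear functions. Hertrich and Sering [10] give branch-free programs for maximum flows and minimum spanning tree values, and ask which strongly polynomial algorithms have branch-free counterparts. The preprint [17] converts Boolean circuits for optimization with integer objectives into circuits that compute the optimal value for every real objective. In these works the constraint matrix is fixed. We treat nonlinear dependence on the data. We also allow multiplication of variables, so our results do not imply theirs.

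Several ingredients have known ancestors. Rounding very small quantities to zero is a quantitative form of the valuation-theoretic proof of the finiteness theorem by van den Dries [7]. The principle that data have few distinct scales appears, for linear forms, in Frank and Tardos [8]. Crossing an empty range of scales in one step is the idea behind the layered step of Vavasis and Ye [16]. Our lower bound adapts the generic-path argument of Shub and Smale [11].

All bounds count operations on real numbers. The programs use repeated squaring, so intermediate values may have exponentially many digits. We claim no bound on bit complexity and no practical speed-up.

Section 2 states the results and the algorithm. Section 3 contains the preliminary lemmas. Section 4 analyzes the algorithm and proves the two general theorems. Section 5 proves the upper and lower bounds for linear inequalities.

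## 2. Formulas for the Parametric Center Problem

### 2.1 Programs With and Without Tests

A *program* with inputs $z_1,\dots,z_p$ is a list of registers. Each register is an input, the constant $1$, or the sum, difference or product of two earlier registers. The *length* is the number of registers, inputs included. Write $u_+=\max\{u,0\}$, and fix an integer $r\ge0$. Constants in $O(\cdot)$ may depend on $r$.

- A *test program* may also apply $\operatorname{sgn}$, with values $-1,0,1$, to an earlier register.
- A *branch-free program* may instead apply $u\mapsto u_+^{\,r+1}$.

Every register of a branch-free program is a $C^r$ function on all of $\mathbb R^p$.

A test program *decides* a set $\Omega\subseteq\mathbb R^p$ if its last register is a sign that equals $1$ on $\Omega$ and $0$ elsewhere. A program *returns* a vector $x$ if designated registers $(y_0,y)$ satisfy $y_0>0$ and $x=y/y_0$.

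A real-number algorithm with rational constants, arithmetic operations and comparisons can be unrolled into a test program whose length is polynomial in its running time and its number of inputs [3, Chapter 18]. Divisions are handled by storing numerators and denominators. Thus our hypotheses on test programs are met by algorithms in the usual real-number model.

**Theorem 2.1 (Open Sets).** *Let $\Omega\subseteq\mathbb R^p$ be open and decided by a test program of length $T$. Then a branch-free program of length $O(T^5)$ computes a function $g_\Omega$ that is positive on $\Omega$ and zero elsewhere.*

For $\Gamma\subseteq\mathbb R^p\times\mathbb R^q$, write $\Gamma_z=\{y\mid(z,y)\in\Gamma\}$. By a convex cone we mean a set, possibly empty, that is closed under addition and under multiplication by positive scalars.

**Theorem 2.2 (Selection).** *Let $\Gamma$ be open, and let every $\Gamma_z$ be a convex cone. Suppose that one test program of length at most $T$ decides $\Gamma$, and another computes a vector $f(z)$ that lies in $\Gamma_z$ whenever $\Gamma_z\ne\emptyset$. Then a branch-free program of length $O(T^9)$ computes a vector $F(z)$ such that*

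$$F(z)\in\Gamma_z\ \text{ if }\Gamma_z\neq\emptyset,\qquad F(z)=0\ \text{ otherwise.}$$

These theorems are proved in Section 4. In both, the new program can be written down from the old ones in time polynomial in $T$. Convex sets that are not cones are covered by passing from $x$ to $(y_0,y)$.

Neither structural hypothesis can simply be omitted. The positivity set of a continuous function is open. Without convexity a continuous selection need not exist, as in approximate polynomial root finding (Smale [12]).

### 2.2 Algorithm BF

Define

$$\chi(w)=\frac{w_+^{\,r+1}}{w_+^{\,r+1}+(1-w)_+^{\,r+1}},\qquad \psi(w)=\chi(2w-1)-\chi(-2w-1).$$

The denominator is always positive. We have $|\psi(w)|\le1$ and $w\psi(w)\ge0$ for all $w$. Moreover,

$$\psi(w)=0\ \text{ if }|w|\le\tfrac12,\qquad \psi(w)=\operatorname{sgn}w\ \text{ if }|w|\ge1. \tag{2.1}$$

Let $\ell=c_0T^3$, where $c_0$ is a sufficiently large absolute integer constant, as required in Section 3.

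**Algorithm BF (Branch-Free Simulation)**

**Input:** a test program $\Pi$ of length $T$ that decides $\Omega$, and a point $z\in\mathbb R^p$.

**Step 0 (Initialization).** Set $\delta_0=1/(2+\|z\|^2)$ and $K=(p+1)(2\ell+2)$. Perform Steps 1–3 for $k=0,\dots,K-1$.

**Step 1 (Soft Run).** Run $\Pi$ on $z$ with each operation $\operatorname{sgn}u$ replaced by $\psi(u/\delta_k)$. Let $u_j$ and $\psi_j$ be the argument and result of the $j$th replaced operation. Let $a$ be the last register.

**Step 2 (Defect).** Set
$$J_k=a^2+\sum_j(1-\psi_j^2)\,u_j^2.$$

**Step 3 (New Threshold).** Set
$$\delta_{k+1}=\delta_k^2\,\frac{J_k}{1+J_k}.$$

If some threshold is zero, the later iterations are undefined. This difficulty disappears when denominators are cleared.

### 2.3 Performance of the Algorithm

**Proposition 2.1.** *If $\Omega$ is open, then $z\in\Omega$ if and only if $\delta_1,\dots,\delta_K$ are all defined and positive.*

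The proof is in Section 4, and its idea is as follows. The defect vanishes only if the soft run is an exact run that rejects $z$. Hence the thresholds stay positive on $\Omega$.

The magnitudes of the quantities that $\Pi$ could test lie in at most $p+1$ short intervals on a doubly logarithmic scale. Repeated squaring carries the threshold across each of these intervals. Between them, the soft run has exactly the signs of a true run at another point $z^\circ$. If that run accepts, openness implies $z\in\Omega$. If it rejects, the defect is so small that the threshold crosses the whole gap in one iteration.

### 2.4 Cramer's Rule, Centers and Linear Programming

A *family* is a pair $(A(z),b(z))$, $z\in\mathbb R^p$, whose entries are computed by a program using only $+,-,\times$. The matrix is $m\times n$. In this subsection $T$ is at least the length of that program and at least $mn$.

**Theorem 2.3 (Cramer's Rule).** *Suppose a test program of length at most $T$ returns a solution of $A(z)x<b(z)$ whenever one exists. Then a branch-free program of length $T^{O(1)}$ computes $D(z)\in\mathbb R$ and $Y(z)\in\mathbb R^n$ such that:*

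*(i) if the system is solvable, then $D(z)>0$ and $Y(z)/D(z)$ is a solution;*

*(ii) otherwise $D(z)=0$ and $Y(z)=0$.*

Conversely, such a rule gives a test program of proportional length, because $u_+=u\cdot\operatorname{sgn}(\operatorname{sgn}u+(\operatorname{sgn}u)^2)$. The shortest rule and the shortest test program therefore have polynomially related lengths, up to the cost of computing the data.

Let $\mathcal D$ be the set of $z$ for which $X(z)=\{x\mid A(z)x\le b(z)\}$ is bounded and $A(z)x<b(z)$ is solvable. For $z\in\mathcal D$, let $\hat x(z)$ be the center. As in [9], we measure closeness in the norm $\|v\|_{Q(x)}=\sqrt{v^TQ(x)v}$, where

$$Q(x)=A^TS^{-2}A,\qquad S=\operatorname{diag}(b-Ax).$$

**Theorem 2.4 (Parametric Centers).** *Suppose a test program of length at most $T$, on every real input $(z,c)$, either returns an optimal solution of $\max\{c^Tx\mid x\in X(z)\}$ or correctly reports infeasibility or unboundedness.*

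*(i) For each $\varepsilon\in(0,1/21]$, a branch-free program of length*
$$T^{O(1)}+O\big(m^3\log\log(1/\varepsilon)\big)$$
*returns, for every $z\in\mathcal D$, a point $\bar x$ with $A(z)\bar x<b(z)$ and*
$$\|\bar x-\hat x(z)\|_{Q(\bar x)}\le\varepsilon .$$
*Its denominator vanishes exactly when $z\notin\mathcal D$.*

*(ii) A branch-free program of length $T^{O(1)}$ with inputs $(z,c,\eta)$ returns, for all $z\in\mathcal D$, $c\in\mathbb R^n$ and $\eta>0$, a strictly feasible point whose objective value is within $\eta$ of the optimum.*

The value $\varepsilon=1/21$ is the closeness criterion of [9]. In (ii) the length does not depend on $\eta$. Theorems 2.3 and 2.4 are proved in Section 5.

**Corollary 2.1.** *In Theorem 2.4, the term $T^{O(1)}$ can be taken to be:*

*(a) polynomial in the encoding length of $A$, if $A$ is a fixed integer matrix and all of $b$ varies;*

*(b) polynomial in $m$ and $n$, if each inequality involves at most two prescribed variables, and all their coefficients and all of $b$ vary.*

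**Proof:** Real-number algorithms for linear programming with these operation counts are given by Vavasis and Ye [16] (see also [6]) for (a), and by Dadush, Koh, Natura, Olver and Végh [5] for (b). ■

When every entry of $A$ and $b$ varies, Theorems 2.3 and 2.4 give polynomial length provided that linear programming has a polynomial real-number algorithm with rational constants, as in Smale's ninth problem [13]. A strongly polynomial algorithm is presented in the recent preprint [18]. We have not checked that algorithm or its validity for real data, and none of our results depends on it.

### 2.5 The Need for Positive Parts

The $\tau$-conjecture of Shub and Smale [11] asserts that, for an absolute constant $c$, every nonzero polynomial in $\mathbb Z[t]$ computed from $1$ and $t$ by $\tau$ ring operations has at most $(1+\tau)^c$ distinct integer roots.

**Theorem 2.5 (Lower Bounds).**

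*(i) There is a one-parameter family with $m=5$ and $n=2$ for which no rational function of $z$ gives a strictly feasible point for all $z\in\mathcal D$.*

*(ii) Consider the system with fixed matrix*
$$x_i>0,\quad x_i>z_i\quad(i=1,\dots,n),\qquad \sum_{i=1}^n x_i<z_0. \tag{2.2}$$
*Suppose a program of length $T$, containing $\kappa$ sign or positive-part operations, returns a solution whenever one exists. Then some nonzero integer polynomial computed by $O(nT)$ ring operations has at least $2^n/3^\kappa$ distinct integer roots. Under the $\tau$-conjecture, polynomial length therefore requires $\kappa=\Omega(n)$.*

A fixed sequence of Newton steps whose starting point and step lengths are given by rational operations has $\kappa=0$. Under the conjecture, no such method of polynomial length solves (2.2) for all feasible right-hand sides. Theorem 2.5 is proved in Section 5.

## 3. Notation and Preliminary Results

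### 3.1 Patterns, Cells and Denominators

Fix a test program $\Pi$ of length $T$ with $p\le T$ inputs. Put $d=2^T$ and $\Lambda=2^\ell$. The *norm* of a polynomial is the sum of the absolute values of its coefficients.

A *pattern* assigns one of $-1,0,1$ to each sign register. When these constants replace the sign operations, every register becomes an integer polynomial in $z$. Let $\mathcal P$ be the finite set of polynomials obtained from all registers and all patterns, including patterns that no input produces. By induction along the program, each member of $\mathcal P$ has degree at most $d$ and norm at most $2^d$.

The *cell* of $z$ is
$$C(z)=\{w\in\mathbb R^p\mid \operatorname{sgn}P(w)=\operatorname{sgn}P(z)\text{ for all }P\in\mathcal P\}.$$
Another induction shows that all points of a cell produce the same pattern.

We will remove divisions by *clearing denominators*. Each register is replaced by a pair $(v,w)$ that stands for $v/w$, with the usual rules for sums, differences and products. The quotient of $(v,w)$ by $(v',w')$ is $(vw'v',\,wv'^2)$. The operation $u_+^{r+1}$ becomes $(v_+^{r+1},w^{r+1})$. The new program is defined everywhere and is longer by a constant factor. Up to the first division by zero in the old program, every pair has $w>0$ and represents the correct value.

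### 3.2 The Scales of a Point

For $0<a\le1/2$, define the *level* $\lambda(a)=\log_2\log_2(1/a)\ge0$. Squaring raises the level by one. Let
$$\Sigma(z)=\{\lambda(|P(z)|)\mid P\in\mathcal P,\ 0<|P(z)|\le1/2\}.$$

**Lemma 3.1.** *For every $z$, the set $\Sigma(z)$ is covered by $p+1$ intervals of the form $[c,c+\ell)$.*

**Proof:** Cover $\Sigma(z)$ greedily. Begin with $[0,\ell)$, and start each later interval at the least uncovered element. If $p+1$ intervals do not suffice, there are $P_0,\dots,P_p\in\mathcal P$ whose values $a_i=|P_i(z)|$ satisfy
$$0<a_i\le a_{i-1}^{\Lambda}\quad(i=0,\dots,p),\qquad\text{where }a_{-1}=1/2. \tag{3.1}$$

Let $E=(d(p+1))^p+1$. Consider the $E^{p+1}$ products $P^\alpha=\prod_iP_i^{\alpha_i}$ with $0\le\alpha_i<E$. Each has degree less than $d(p+1)E$. They therefore lie in a space of dimension at most $(d(p+1)E)^p<E^{p+1}$, and so they satisfy a nontrivial relation
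$$\sum_\alpha c_\alpha P^\alpha=0.$$
The nonzero $c_\alpha$ can be taken, up to sign, to be minors of the coefficient matrix of these products. Each column of that matrix has norm at most $2^{d(p+1)E}$, and a minor is bounded by the product of the norms of its columns. Hence the $c_\alpha$ are integers with
$$\sum_\alpha|c_\alpha|\le2^H,\qquad H=2d(p+1)E^{p+2}.$$

Among the exponents with $c_\alpha\ne0$, choose $\alpha$ so that $(\alpha_p,\dots,\alpha_0)$ is lexicographically least. For any other such exponent $\beta$, there is an $i$ with $\beta_i>\alpha_i$ and $\beta_j=\alpha_j$ for $j>i$. By (3.1),
$$\frac{|P^\beta(z)|}{|P^\alpha(z)|}\le a_i\prod_{0\le j<i}a_j^{-E}\le a_{i-1}^{\Lambda-pE}.$$
Since $\log_2(H+pE)=O(T^3)$, a large enough $c_0$ gives $\Lambda>H+pE$. Each ratio is then less than $2^{-H}$. Evaluating the relation at $z$ and dividing by $P^\alpha(z)$ gives $|c_\alpha|<1$, a contradiction. ■

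### 3.3 Rounding Across a Gap

We use the following case of effective quantifier elimination [1, Theorem 14.16]. Let a subset of $\mathbb R^2$ be defined by a prenex formula with three quantifier blocks, of sizes $k_1,k_2,k_3$. Let its atoms be sign conditions on integer polynomials of degree at most $d'\ge2$, with coefficients of at most $\tau$ bits. Then the set is a Boolean combination of sign conditions on integer polynomials of degree $(d')^{O(k_1k_2k_3)}$, with coefficients of $\tau(d')^{O(k_1k_2k_3)}$ bits.

**Lemma 3.2.** *Let $0<\delta\le1/2$ and $\delta\|z\|\le1$. Suppose every $P\in\mathcal P$ is either large, meaning $|P(z)|\ge\delta$, or small, meaning $|P(z)|\le\delta^\Lambda$. Then the closure of $C(z)$ contains a point $z^\circ$ at which every small polynomial vanishes and every large polynomial has the same sign as at $z$.*

**Proof:** If no polynomial is small, take $z^\circ=z$. Otherwise, for $u>0$ let
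$$W(u)=\{w\in\operatorname{cl}C(z)\mid u\|w\|\le1,\ |P(w)|\ge u\text{ for all large }P\}.$$
This set is compact, and it contains $z$ when $u\le\delta$. For such $u$, define
$$\varphi(u)=\min_{w\in W(u)}\ \max_{P\text{ small}}|P(w)|,\qquad\text{so that }\ \varphi(u)\le\delta^\Lambda. \tag{3.2}$$

If $\varphi(u)=0$ for some $u\in(0,\delta]$, let $z^\circ$ be a minimizer. Each large polynomial is nonzero at $z^\circ$, and by continuity it has the sign that it has on $C(z)$. It remains to rule out the case that $\varphi>0$ on $(0,\delta]$.

Consider
$$Z=\{(u,y)\mid u>0,\text{ and some }w\in W(u)\text{ has }|P(w)|\le y\text{ for all small }P\}.$$
The condition $w\in\operatorname{cl}C(z)$ says that for every $\eta>0$ there is a $w'\in C(z)$ with $\|w-w'\|^2<\eta$. Thus $Z$ is defined by a formula with blocks $\exists w\,\forall\eta\,\exists w'$, of sizes $p,1,p$. Its polynomials have integer coefficients, with degree and bit size $O(d)$. The formula depends on $z$ only through a list of signs and the division of $\mathcal P$ into large and small members.

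By quantifier elimination, $Z$ is described by integer polynomials of degree at most $B$ and norm at most $2^B$. Here $B$ is an integer depending only on $T$, and $\log_2B=O(T^3)$.

Take $u=\delta^{B+1}\le2^{-B-1}$. The point $(u,\varphi(u))$ lies on the boundary of $Z$, so some nonzero polynomial $R$ in the description vanishes there. Since $\varphi(u)>0$, we may divide $R$ by a power of $y$ and assume that $R(\cdot,0)$ is not the zero polynomial. Its lowest-order coefficient is a nonzero integer, so
$$|R(u,0)|\ge u^B(1-2^Bu)\ge u^B/2.$$
On the other hand,
$$|R(u,0)|=|R(u,0)-R(u,\varphi(u))|\le2^B\varphi(u).$$
Therefore $\varphi(u)\ge2^{-B-1}u^B\ge u^{B+1}=\delta^{(B+1)^2}$. A large enough $c_0$ gives $\Lambda>(B+1)^2$, which contradicts (3.2). ■

### 3.4 A Rational Newton Step

The next lemma is the standard damped Newton analysis, with a step length that needs neither a square root nor a test. Let $e$ be the vector of ones. For $Ax<b$, put
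$$v=-Q(x)^{-1}A^TS^{-1}e,\qquad \nu=\|v\|_{Q(x)},\qquad x^+=x+\frac{v}{1+\nu^2}. \tag{3.3}$$

**Lemma 3.3.** *Suppose $\{x\mid Ax\le b\}$ is bounded and has center $\hat x$, and that $b-Ax^0\ge(b-A\hat x)/(2m)$. Then all iterates of (3.3) from $x^0$ are strictly feasible. For $0<\varepsilon\le1/21$, every iterate after the first $O(m\log(2m)+\log\log(1/\varepsilon))$ satisfies $\|x-\hat x\|_{Q(x)}\le\varepsilon$.*

**Proof:** Let $w=S^{-1}Av$ and $\alpha=1/(1+\nu^2)$. Then $\|w\|=\nu$, $e^Tw=-\nu^2$ and $\alpha\nu\le1/2$. The new slack vector is $S(e-\alpha w)>0$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, the sum of the logarithms of the slacks rises by at least
$$\alpha\nu^2-\alpha^2\nu^2=\frac{\nu^4}{(1+\nu^2)^2}.$$
This is at least $1/25$ when $\nu\ge1/2$. The total possible rise is at most $m\ln(2m)$, so $\nu<1/2$ occurs within $25m\ln(2m)+1$ steps.

The number $\nu$ is the norm of the projection of $e$ onto the range of $S^{-1}A$. Equivalently, $\nu=\min\{\|Sy-e\|\mid A^Ty=0\}$. The vector $y=S^{-1}(e+w)$ satisfies $A^Ty=0$. Using it at $x^+$ gives
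$$\nu^+\le(1-\alpha)\nu+\alpha\nu^2=\nu^2\,\frac{1+\nu}{1+\nu^2}\le\tfrac54\nu^2 .$$
Thus, $j$ steps after $\nu<1/2$ first holds, we have $\nu\le(5/8)^{2^j}$.

Finally, let $h=S^{-1}A(\hat x-x)$. Optimality of $\hat x$ gives $\sum_ih_i/(1-h_i)=0$. Hence
$$\frac{\|h\|^2}{1+\|h\|}\le\sum_i\frac{h_i^2}{1-h_i}=-e^Th\le\nu\|h\|.$$
For $\nu<1$ it follows that $\|x-\hat x\|_{Q(x)}=\|h\|\le\nu/(1-\nu)$. ■

## 4. Analysis of the Iterations of the Algorithm

Throughout this section, $\Pi$ decides an open set $\Omega$. Step 3 gives $0\le\delta_{k+1}\le\delta_k^2$. Hence every threshold satisfies $\delta_k\le1/2$ and $\delta_k\|z\|\le1$. For positive thresholds write $\lambda_k=\lambda(\delta_k)$, so that
$$\lambda_{k+1}\ge\lambda_k+1. \tag{4.1}$$

Call iteration $k$ *clear* if no $P\in\mathcal P$ satisfies $\delta_k^\Lambda<|P(z)|<\delta_k$. In a clear iteration, Lemma 3.2 supplies a point $z^\circ$. Call the iteration *successful* if it is clear and $z^\circ\in\Omega$. The point $z^\circ$ is used only in the analysis.

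**Lemma 4.1 (One Iteration).** *Suppose $\delta_k>0$.*

*(i) If $z\in\Omega$, then $\delta_{k+1}>0$.*

*(ii) If the iteration is clear, the soft run produces the pattern of $z^\circ$. Each register then holds $P(z)$, where $P$ is the polynomial of that register under this pattern.*

*(iii) If the iteration is successful, then $z\in\Omega$.*

*(iv) If the iteration is not successful and $\delta_{k+1}>0$, then $\Sigma(z)$ meets the interval $(\lambda_k,\lambda_{k+1}+\ell)$.*

**Proof:** (i) Suppose $J_k=0$. For every $j$, either $u_j=0$ or $|\psi_j|=1$. In both cases $\psi_j=\operatorname{sgn}u_j$. The soft run therefore coincides with the true run of $\Pi$ at $z$. Since also $a=0$, we have $z\notin\Omega$.

(ii) We use induction along the program. Only sign registers need attention. Such a register receives $P(z)$ in the soft run and $P(z^\circ)$ in the true run at $z^\circ$, for the same $P\in\mathcal P$. If $P$ is large, (2.1) gives the result $\operatorname{sgn}P(z)=\operatorname{sgn}P(z^\circ)$. If $P$ is small, then $|P(z)|\le\delta_k^\Lambda\le\delta_k/2$, and the result is $0=\operatorname{sgn}P(z^\circ)$.

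(iii) Since $\Omega$ is open and $z^\circ\in\Omega\cap\operatorname{cl}C(z)$, some point of $C(z)$ lies in $\Omega$. That point produces the same pattern as $z$, so $z\in\Omega$.

(iv) If the iteration is not clear, then $\Sigma(z)$ meets $(\lambda_k,\lambda_k+\ell)$ by definition. Suppose it is clear and $z^\circ\notin\Omega$. By (ii), $a=0$, and tests of large polynomials contribute nothing to $J_k$. Let $\sigma$ be the largest value of $|P(z)|$ over small $P$. Then $\sigma\le\delta_k^\Lambda\le1/T$, and so
$$0<\delta_{k+1}\le J_k\le T\sigma^2\le\sigma<\delta_k .$$
Thus $\lambda(\sigma)\in\Sigma(z)\cap(\lambda_k,\lambda_{k+1}]$. ■

**Lemma 4.2.** *If $\delta_0,\dots,\delta_K$ are all positive, then some iteration is successful.*

**Proof:** Fix one interval $[c,c+\ell)$ from Lemma 3.1. Suppose it meets $(\lambda_k,\lambda_{k+1}+\ell)$ for two indices $k_1<k_2$. Then $\lambda_{k_1+1}>c-\ell$ and $\lambda_{k_2}<c+\ell$. By (4.1),
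$$k_2-k_1-1\le\lambda_{k_2}-\lambda_{k_1+1}<2\ell .$$
The fixed interval therefore meets $(\lambda_k,\lambda_{k+1}+\ell)$ for at most $2\ell+1$ indices. By Lemma 4.1(iv), at most $(p+1)(2\ell+1)<K$ iterations are unsuccessful. ■

**Proof of Proposition 2.1:** If $z\in\Omega$, all thresholds are positive by Lemma 4.1(i). If all thresholds are positive, then $z\in\Omega$ by Lemmas 4.2 and 4.1(iii). ■

**Proof of Theorem 2.1:** Write out the $K=O(T^4)$ iterations of Algorithm BF, each of length $O(T)$, and clear denominators. Let $v_k(z)$ be the numerator in the pair for $\delta_k$, and set
$$g_\Omega(z)=\prod_{k=1}^Kv_k(z)^2 .$$
The only divisors in the algorithm that can vanish are the thresholds. If $z\in\Omega$, they are all positive, so $g_\Omega(z)>0$.

If $z\notin\Omega$, Proposition 2.1 gives a first $k\le K$ with $\delta_k=0$. No division by zero precedes its computation. Hence $v_k(z)=0$, and $g_\Omega(z)=0$ whatever the later registers contain. ■

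**Proof of Theorem 2.2:** The set $\Omega=\{z\mid\Gamma_z\ne\emptyset\}$ is a projection of $\Gamma$, so it is open. Let $\Pi$ first compute $f(z)$ and then test whether $(z,f(z))\in\Gamma$. This program has length $O(T)$ and decides $\Omega$.

Apply Algorithm BF to $\Pi$ and clear denominators. In iteration $k$, bring the registers for $f$ to a common denominator, namely the product of their denominators. Let $y^k(z)$ be the vector of numerators. Let $g_\Gamma$ be the function that Theorem 2.1 gives for the open set $\Gamma$. Define
$$F(z)=\sum_{k=0}^{K-1}g_\Gamma\big(z,y^k(z)\big)\,y^k(z).$$
This program has length $O(T^4\cdot T^5)$. Each summand has weight zero or belongs to the cone $\Gamma_z$. In particular, $F(z)=0$ outside $\Omega$. It remains to show that, for $z\in\Omega$, some $y^k(z)$ lies in $\Gamma_z$.

Let $z\in\Omega$. By Lemmas 4.1(i) and 4.2, some iteration $k$ is successful. Let $f^\circ$ be the polynomial map computed by the first part of $\Pi$ under the pattern of $z^\circ$. By Lemma 4.1(ii), $y^k(z)$ is a positive multiple of $f^\circ(z)$.

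We have $f^\circ(z^\circ)=f(z^\circ)\in\Gamma_{z^\circ}$. Since $\Gamma$ is open, $f^\circ(w)\in\Gamma_w$ for all $w$ near $z^\circ$, and hence for some $w\in C(z)$.

Now run the membership program for $\Gamma$ on $(w,f^\circ(w))$ and on $(z,f^\circ(z))$. Suppose the two runs have produced the same signs so far. Their next tested quantities are then $P(w)$ and $P(z)$ for one polynomial $P$. This polynomial belongs to $\mathcal P$, because $\mathcal P$ includes all patterns of the combined program. Since $w\in C(z)$, the next signs agree as well. Both runs therefore accept, and $f^\circ(z)\in\Gamma_z$. ■

## 5. Upper and Lower Bounds for Linear Inequalities

**Proof of Theorem 2.3:** The set
$$\Gamma=\{(z,y_0,y)\mid y_0>0,\ A(z)y<b(z)y_0\}$$
is open, its fibers are convex cones, and it is decided by a test program of length $O(T)$. Apply Theorem 2.2 and take $(D,Y)=F$. ■

**Proof of Theorem 2.4:** We may assume $n<m$, since otherwise $\mathcal D$ is empty. For $z\in\mathcal D$, let $V(z,c)$ be the optimal value, and let
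$$\sigma_i(z)=\max\{b_i(z)-A_i(z)x\mid x\in X(z)\}.$$

We first check openness. At a point of $\mathcal D$, boundedness means that $\max_iA_ix>0$ for every unit vector $x$. By compactness there is a $\gamma>0$ such that $\max_iA_ix\ge\gamma\|x\|$ for all $x$ and all nearby parameters. The nearby sets $X(z)$ are therefore uniformly bounded. Strict feasibility also persists, so $\mathcal D$ is open. Taking convergent subsequences of maximizers shows that $V$ and the $\sigma_i$ are upper semicontinuous.

Using $2n$ linear programs for the coordinates and $m$ for the slacks, a test program decides whether $z\in\mathcal D$. If so, it also finds each $\sigma_i$ and a point attaining it. The mean $\tilde x$ of these $m$ points satisfies $b_i-A_i\tilde x\ge\sigma_i/m>0$ for every $i$.

(i) Let
$$\Gamma=\Big\{(z,y_0,y)\ \Big|\ z\in\mathcal D,\ y_0>0,\ b_iy_0-A_iy>\frac{\sigma_i\,y_0}{2m}\ \text{ for all }i\Big\}.$$
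This set is open by upper semicontinuity, and its fibers are convex cones. Test programs of length $T^{O(1)}$ decide it and, using $\tilde x$, select from it. Theorem 2.2 gives a branch-free program with outputs $(F_0,F)$. They vanish outside $\mathcal D$. On $\mathcal D$, the point $x^0=F/F_0$ satisfies the hypothesis of Lemma 3.3, because $b_i-A_i\hat x\le\sigma_i$.

Append the number of Newton steps specified in that lemma. Each takes $O(m^3)$ rational operations. The matrix $Q(x)$ is positive definite, so Gaussian elimination needs no choice of pivots. Clear denominators, pass to a common denominator, and multiply it and the numerators by $F_0$. The resulting program has the stated length and properties.

(ii) Treat $(z,c,\eta)$ as the parameter. Apply Theorem 2.2 to the set defined by
$$z\in\mathcal D,\quad\eta>0,\quad y_0>0,\quad Ay<by_0,\quad c^Ty>(V(z,c)-\eta)\,y_0 .$$
It is open, has convex cones as fibers, and is decided in length $T^{O(1)}$. To select from it with a test program, compute an optimal solution $x^*$ and return
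$$(1-\theta)x^*+\theta\tilde x,\qquad\theta=\frac{\eta}{2\eta+c^T(x^*-\tilde x)} .$$
This point is strictly feasible, and its objective value exceeds $V-\eta$. ■

**Proof of Theorem 2.5:** (i) Consider
$$x_2>z,\qquad x_2>-z,\qquad x_2<2zx_1,\qquad -1<x_1<1 .$$
Here $\mathcal D=\mathbb R\setminus\{0\}$. Every solution has $1/2<x_1<1$ if $z>0$, and $-1<x_1<-1/2$ if $z<0$. A rational function that is bounded near $0$ has a two-sided limit there, so no rational function can serve as $x_1$.

(ii) System (2.2) is solvable exactly when $z_0>\sum_{i\ge1}(z_i)_+$. Let the program return $(y_0,y)$, and append the computation of
$$G=z_0y_0-\sum_{i\ge1}y_i .$$
Fixing the signs of the arguments of the $\kappa$ special operations turns $G$ into an integer polynomial. There are at most $3^\kappa$ such polynomials. Each is computed by a program of length $T'=O(T)$ using only ring operations.

For $I\subseteq\{1,\dots,n\}$, let $H_I$ be the hyperplane $z_0=\sum_{i\in I}z_i$. Take $z\in H_I$ with $z_i>0$ for $i\in I$ and $z_i<0$ for the other $i\ge1$. Increasing $z_0$ by $\eta>0$ makes the system solvable, and the returned solution gives
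$$0<G<\eta\,y_0 .$$
Let $\eta$ tend to zero along a sequence on which the $\kappa$ signs are constant. Along this sequence, $G$ and $y_0$ are given by fixed polynomials. The polynomial for $G$ is not identically zero, and it vanishes at $z$.

Thus the product of the nonzero polynomials for $G$ vanishes on a relatively open subset of $H_I$. One of its factors must then vanish on all of $H_I$. Since there are $2^n$ sets $I$, a single nonzero polynomial $G^*$ vanishes on at least $2^n/3^\kappa$ of these hyperplanes.

Put $d=2^{T'}$, so that $G^*$ has degree at most $d$ and norm at most $2^d$. Substitute
$$z_i=\beta^{(2d)^i}\quad(i=1,\dots,n),\qquad\beta=2^{2d}.$$
This takes $O(nT)$ squarings. Distinct monomials in $z_1,\dots,z_n$ of degree at most $d$ become distinct powers of $\beta$. A nonzero integer polynomial of norm at most $2^d$ has no root larger than $2^d$. Hence $G^*$ remains nonzero as a polynomial in $z_0$.

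The substituted values are distinct powers of two, so their subset sums are distinct integers. At least $2^n/3^\kappa$ of these sums are roots of the resulting polynomial. Under the $\tau$-conjecture this gives $2^n/3^\kappa\le(nT)^{O(1)}$, and the last assertion follows. ■
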